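# A short proof of the reformulation theorem for adjustable robust optimization with discrete uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre, Malaguti and Monaci (2024) showed that a linear two-stage robust problem with binary uncertainty in the recourse matrix, bounded mixed-integer wait-and-see decisions and complete recourse can be rewritten so that uncertainty enters the objective only. Their proof uses a convex-hull identity, a Dantzig–Wolfe reformulation and linear programming duality. We prove the same theorem, including attainment of the maximum over the multipliers, from the pigeonhole principle and the existence of minima on compact sets. The argument uses no duality theorem, convex hull, extreme point or penalty estimate, and it allows arbitrary real data. It also applies without complete recourse if the maximum is read as a supremum.

**Key words:** two-stage robust optimization; discrete uncertainty; reformulation; exact penalty

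## 1. Introduction

In an adjustable robust problem, a *here-and-now* decision $x$ is fixed first. An adversary then picks a scenario $\xi$, and a *wait-and-see* decision $y$ is chosen in response. With linear costs, the problem reads

$$
\min_{x\in X}\Big\{c^\top x+\max_{\xi\in\Xi}\ \min_{y\in Y(x,\xi)} d^\top y\Big\}. \tag{1}
$$

Much of its difficulty comes from the dependence of the feasible set $Y(x,\xi)$ on the scenario. When only the costs are uncertain, exact methods such as those of Kämmerling and Kurtz (2020) and Arslan and Detienne (2022) become relevant.

The main result of Lefebvre et al. (2024, Theorem 1) connects the two settings. For binary scenarios and bounded mixed-integer linear recourse that is always feasible, it replaces $Y(x,\xi)$ by a scenario-independent set and moves $\xi$ into a Lagrangian term of the objective. This note gives an elementary proof of that theorem.

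**Related literature.** The original proof convexifies the second stage, extending a result of Arslan and Detienne (2022), and then dualizes. A similar combination of convexification and duality is used for binary copy constraints by Zou et al. (2019) and Kang and Bansal (2025).

The closest reformulation is due to Subramanyam (2022). He proves strong duality, stated with a supremum, for binary uncertainty and mixed-integer recourse, without assuming complete recourse. Lefebvre and Subramanyam (2024) correct the conditions for his closed-form multiplier. For integer data, bounded decisions and an integer first stage, they also obtain a finite multiplier by fixing the integer recourse variables and bounding solutions of the resulting dual linear programs.

The theorem can also be viewed as an exact penalty statement. General results of this kind were given for rational mixed-integer linear programs by Blair and Jeroslow (1981) and Feizollahi et al. (2017), and for finite unions of polyhedra by Peng et al. (2026). The most elementary earlier technique that we know compares cost and penalty at finitely many points. These are the vertices of a polytope in concave minimization (see Le Thi et al. 1999) and binary vectors in Zhou et al. (2025, Lemma 2). Our use of finiteness comes from this tradition.

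**Paper contribution.** The reformulation belongs to Lefebvre et al. (2024), and the contribution here is its proof.

- Section 2 recalls their model.
- Section 3.1 proves the theorem in three short steps. The key observation is that a single point is optimal for infinitely many integer penalty weights, which forces its penalty to vanish.
- Section 3.2 deduces, under complete recourse, that the multipliers can be fixed in advance when $X$ is finite. An example shows that this can fail when $x$ is continuous.
- Section 3.3 compares the proof with the earlier arguments.

## 2. Problem modeling

Let $X\subseteq\mathbb R^{n_X}$ be nonempty. Throughout, $i\in\{1,\dots,m_Y\}$ indexes the linking constraints and $j\in\{1,\dots,n_Y\}$ indexes the wait-and-see variables. All data are real, and a minimum over the empty set is $+\infty$.

**Assumption 1.** *The wait-and-see decisions satisfy $y\in Y$ and $0\le y\le u$. Here $u\in\mathbb R^{n_Y}$, and $Y$ is described by finitely many non-strict linear inequalities and by integrality requirements on some, possibly none, of the coordinates.*

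**Assumption 2.** *The set $\Xi\subseteq\{0,1\}^{m_Y\times n_Y}$ is nonempty. In scenario $\xi$, entry $(i,j)$ of the recourse matrix equals $\underline h_{ij}+\Delta_{ij}\xi_{ij}$, where $\Delta_{ij}=\bar h_{ij}-\underline h_{ij}\ge0$.*

Thus $Y(x,\xi)$ consists of all $y\in Y$ with $0\le y\le u$ and

$$
(Tx)_i+\sum_j\big(\underline h_{ij}y_j+\Delta_{ij}\,\xi_{ij}y_j\big)\le f_i\qquad\text{for all } i. \tag{2}
$$

We denote the second-stage value by

$$
Q(x,\xi)=\min_{y\in Y(x,\xi)}d^\top y .
$$

Problem (1) has *complete recourse* if $Y(x,\xi)\neq\emptyset$ for all $x\in X$ and $\xi\in\Xi$. Assumptions 1 and 2 are in force from now on, while complete recourse is assumed only where stated.

## 3. Theoretical development

### 3.1. Reformulation

Following Lefebvre et al. (2024), let $Z'(x)$ be the set of pairs $(y,z)\in Y\times\mathbb R^{m_Y\times n_Y}$ that satisfy

$$
0\le z_{ij}\le y_j\le u_j\qquad\text{for all } i,j, \tag{3}
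$$

$$
(Tx)_i+\sum_j\big(\underline h_{ij}y_j+\Delta_{ij}z_{ij}\big)\le f_i\qquad\text{for all } i. \tag{4}
$$

This set is closed and bounded, and it does not depend on $\xi$. For $\lambda\in\mathbb R^{m_Y\times n_Y}$, define

$$
L(x,\xi,\lambda)=\min_{(y,z)\in Z'(x)}\Big\{d^\top y+\sum_{i,j}\lambda_{ij}\xi_{ij}(z_{ij}-y_j)\Big\}. \tag{5}
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $x\in X$ and $\xi\in\Xi$,*

$$
Q(x,\xi)=\sup_{\lambda\le0}L(x,\xi,\lambda),
$$

*and the supremum is attained whenever $Y(x,\xi)\ne\emptyset$. In particular, under complete recourse, problem (1) and the problem*

$$
\min_{x\in X}\Big\{c^\top x+\max_{\xi\in\Xi,\ \lambda\le0}\ \min_{(y,z)\in Z'(x)}\ \sum_j\Big(d_jy_j+\sum_i\lambda_{ij}\xi_{ij}(z_{ij}-y_j)\Big)\Big\} \tag{6}
$$

*assign the same cost to every $x\in X$. They therefore have the same optimal value and the same optimal here-and-now decisions.*

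The equivalence of (1) and (6) is Theorem 1 of Lefebvre et al. (2024).

*Proof.* Fix $x$ and $\xi$, and write $Q=Q(x,\xi)$ and $S=\sup_{\lambda\le0}L(x,\xi,\lambda)$.

*Step 1: $S\le Q$.* Given $y\in Y(x,\xi)$, set $z_{ij}=\xi_{ij}y_j$. Then $(y,z)\in Z'(x)$, and every term $\xi_{ij}(z_{ij}-y_j)$ vanishes. Hence $L(x,\xi,\lambda)\le d^\top y$ for all $\lambda$, which gives $S\le Q$. If $S=+\infty$, then $Q=+\infty$ and we are done. We may thus assume $S<+\infty$, so that $Z'(x)\neq\emptyset$.

*Step 2: one point is optimal for infinitely many multipliers.* For $w=(y,z)$ and $k=1,2,\dots$, define the linear functions

$$
p(w)=\sum_{i,j}\xi_{ij}(y_j-z_{ij}),\qquad \ell_k(w)=d^\top y+k\,p(w).
$$

Let $w^k$ minimize $\ell_k$ over the compact set $Z'(x)$. Since $\ell_k$ is the objective of (5) with all $\lambda_{ij}=-k$, we have $\ell_k(w^k)\le S$.

For each $k$, record the integer-constrained coordinates of $w^k$ and the set of inequalities defining $Z'(x)$, including those of $Y$, that are tight at $w^k$. Only finitely many records are possible, so all $k$ in some infinite set $K$ have the same record. Let $\hat w=(\hat y,\hat z)$ be any one of the points $w^k$ with $k\in K$.

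For each $k\in K$, the point $w^k+\varepsilon(w^k-\hat w)$ lies in $Z'(x)$ when $\varepsilon>0$ is small. Indeed, the integer-constrained coordinates do not move, the tight inequalities stay tight, and the other inequalities have slack. Optimality of $w^k$ gives $\ell_k(w^k-\hat w)\ge0$, and so

$$
d^\top\hat y+k\,p(\hat w)\ \le\ \ell_k(w^k)\ \le\ S\qquad\text{for all }k\in K. \tag{7}
$$

*Step 3: that point is feasible in scenario $\xi$.* By (3), every term of $p(\hat w)$ is nonnegative. As $K$ is unbounded, (7) forces all these terms to vanish. Thus $\hat z_{ij}=\hat y_j$ when $\xi_{ij}=1$, and therefore $\hat z_{ij}\ge\xi_{ij}\hat y_j$ for all $i,j$. Since $\Delta_{ij}\ge0$, (4) implies (2), so $\hat y\in Y(x,\xi)$. For any $k\in K$, we obtain

$$
Q\ \le\ d^\top\hat y\ \le\ \ell_k(w^k)\ \le\ S\ \le\ Q .
$$

Hence $S=Q$, and the supremum is attained by setting all $\lambda_{ij}=-k$.

The claim about (6) follows by maximizing over the finite set $\Xi$ and adding $c^\top x$. ∎

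Step 2 uses the finite linear description of $Y$. Compactness alone would not give attainment, even for a convex set.

**Example 1.** Replace $Y$ by the non-polyhedral set $\{y\in[0,1]^2: y_1^2\le y_2\}$. Take $u=(1,1)$, $d=(-1,0)$, the single linking constraint $\xi_2y_2\le0$, and $\xi=(0,1)$. Only $y=0$ is feasible, so $Q=0$. Constraints (3) and (4) force $z_2=0$. For every $\lambda\le0$, the value of (5) is therefore

$$
\min_{0\le t\le1}\big(-t+|\lambda_2|\,t^2\big)<0 .
$$

### 3.2. Fixing the multipliers

The same proof shows that all sufficiently negative multipliers are optimal, as in Corollary 1 of Lefebvre et al. (2024). Such multipliers also recover the wait-and-see decisions.

**Corollary 1.** *Assume complete recourse. For every $x\in X$ there is a number $M(x)>0$ with the following property. If $\xi\in\Xi$ and $\lambda_{ij}\le-M(x)$ for all $i,j$, then $L(x,\xi,\lambda)=Q(x,\xi)$, and the $y$-components of the minimizers in (5) are exactly the minimizers of $d^\top y$ over $Y(x,\xi)$. If $X$ is finite, the maximization over $\lambda$ in (6) can thus be replaced by one fixed multiplier matrix.*

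*Proof.* Fix $x$. For each $\xi$, the proof of Theorem 1 provides an integer $k_\xi$ such that $\ell_{k_\xi}\ge Q(x,\xi)$ on $Z'(x)$. Set $M(x)=1+\max_{\xi\in\Xi}k_\xi$. If all $\lambda_{ij}\le-M(x)$, then the objective of (5) at any $w\in Z'(x)$ is at least

$$
\ell_{k_\xi}(w)+p(w)\ \ge\ Q(x,\xi)+p(w).
$$

By Step 1, every optimal wait-and-see decision extends to a point of $Z'(x)$ with objective value $Q(x,\xi)$, which is thus a minimizer. Conversely, every minimizer $w=(y,z)$ must have $p(w)=0$. Then $d^\top y=Q(x,\xi)$, and $y\in Y(x,\xi)$ as in Step 3. For finite $X$, set all $\lambda_{ij}=-\max_{x\in X}M(x)$. ∎

The last assertion does not extend to all bounded sets $X$.

**Example 2.** Let $X=[0,1]$, $c=1$, $Y=\{0,1\}^2$, $u=(1,1)$, $d=(-3,-1)$ and $\Xi=\{(1,0),(0,1)\}$. The single linking constraint is

$$
\xi_1y_1+2\xi_2y_2\le x .
$$

Recourse is complete because $y=0$ is always feasible. In scenario $(1,0)$, the second-stage value is $-4$ if $x=1$ and $-1$ otherwise. In scenario $(0,1)$, it is always $-3$. Hence (1) has optimal value $-2$, attained at $x=1$.

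Now fix any $\lambda\le0$, and put $M=\max\{1,|\lambda_1|\}$ and $x=1-1/M$.

- In scenario $(1,0)$, the point $y=(1,1)$, $z=(x,0)$ of $Z'(x)$ gives $L\le-4+|\lambda_1|/M\le-3$.
- In scenario $(0,1)$, the point $y=(1,0)$, $z=(0,0)$ gives $L\le-3$.

With this fixed $\lambda$, the optimal value of the reformulation is at most $x-3=-2-1/M<-2$. So no fixed multiplier is exact.

The bound on the multipliers in Corollary 1 of Lefebvre et al. (2024) must therefore be understood to hold for all $x\in X$, and such a bound need not exist when $x$ is continuous. This does not affect their Theorem 1, in which $\lambda$ is chosen after $x$.

### 3.3. Relation to earlier proofs

The proof of Lefebvre et al. (2024) has four parts:

1. The products $\xi_{ij}y_j$ are linearized, and one family of the resulting inequalities is shown to be unnecessary.
2. Taking the convex hull is shown to commute with imposing the scenario-dependent inequalities, by a separate theorem in their appendix.
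3. The convexified problem is written in Dantzig–Wolfe form, and strong linear programming duality is applied.
4. The multipliers with $\xi_{ij}=0$ are shown to be removable.

The feasibility checks in our Steps 1 and 3 correspond to the first part. Inequality (7) replaces the other three.

A shorter route than the original is to adapt the vertex technique mentioned in Section 1. One splits $Z'(x)$ into finitely many polytopes and invokes the theorem that each has finitely many vertices, among which every linear function attains its minimum. One then divides the range of the cost by the least positive penalty at a vertex to obtain a threshold, and treats vertices with zero and positive penalty separately.

This route is the closest to ours, and the saving over it is smaller. The perturbation in Step 2 is itself standard: it is the reason why a linear function minimized in the relative interior of a face is constant on that face. The usual proof of the vertex theorem starts with such a perturbation, then moves until a new inequality becomes tight, and repeats until a vertex is reached. Here the first perturbation suffices, because $\hat w$ need not be a vertex. The vertex theorem, the threshold and the case distinction all disappear.

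In exchange, our proof gives no numerical value for the multipliers. For computable bounds under additional assumptions, see Lefebvre and Subramanyam (2024).

## 4. Conclusions

For bounded mixed-integer linear recourse and binary uncertainty, the reformulation of Lefebvre et al. (2024) follows from a pigeonhole argument. As the penalty weight runs through the positive integers, some pattern of integer values and tight constraints recurs infinitely often among the minimizers. A point with that pattern is optimal for all those weights. If the scenario admits a feasible recourse, this point has zero penalty and solves the original second-stage problem.
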